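# Least Favorable Experiments for Several Hypotheses: Enlarged Neighborhoods and the Exchange Property

Claude

*Autonomous unpublished manuscript*

**Summary.** We extend Huber's reduction of robust to classical testing to any finite number $m$ of hypotheses, at the price of a larger radius. For every $\varepsilon$-contamination model there is one experiment, contaminated by at most $(m-1)\varepsilon$, in which classification is at least as hard as in the robust problem, for all priors and all sample sizes. The factor $m-1$ is best possible. We then determine which finite decision problems admit such a reduction, for all models, with an enlarged radius that tends to zero with $\varepsilon$. They are exactly those in which adjacent Bayes decisions differ in loss at two parameter values only. For bounded measurement errors in proper metric spaces the class is the same, and a factor $2^m-2$ in the radius suffices.

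**Contents**

1. Introduction
2. Minorants and Submodular Value Functions
3. Pairwise Clipping and the Classification Problem
4. Submodular Problems Under Contamination
5. The Measurement Error Model
6. The Exchange Property

## 1. Introduction

For two hypotheses, robust testing reduces to classical testing. This was shown by Huber [8] for contamination and total variation neighborhoods, and by Huber and Strassen [9], following Strassen [11], for 2-alternating capacities. The reduction has two parts:

a) One pair of distributions is least favorable for all priors.

b) The same pair serves for all sample sizes. This comes from a), since earlier observations merely change the prior.

Buja [1, 2] asked how much of this survives for $m>2$ parameter values. He showed that simultaneously least favorable experiments exist exactly when the worst-case Bayes risk is additive over the problems considered. For contaminated classification he verified this for one observation and for a neighborhood of priors on which the classical rule does not break down [2, Theorem 6.6]. Posteriors can leave such a neighborhood, so b) does not follow. He suggested that a general theory would have to restrict the loss functions, and left open how.

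The survey of Fauß, Zoubir and Poor [6, Sect. VI] describes the obstacle: with more than two hypotheses, the least favorable distributions change with the criterion. Their remedy is sequential and lets these distributions depend on the data [5]. Worst-case perturbations for multiclass problems with measurement errors are described in [7], for a given prior.

We keep a single experiment and allow it to lie in a larger neighborhood. The results are as follows.

**1) Classification under contamination (Sect. 3).** Let $P_1,\dots,P_m$ be arbitrary probability measures. For a given prior, let $R_n(\varepsilon)$ be the minimax probability of misclassification from $n$ observations under $\varepsilon$-contamination. By clipping all pairwise likelihood ratios we construct

$$Q_\theta=(1-\eta)P_\theta+\eta H_\theta,\qquad \eta=\frac{(m-1)\varepsilon}{1+(m-2)\varepsilon},$$

whose ordinary Bayes error $R(Q^n)$ satisfies

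$$R_n(\varepsilon)\le R(Q^n)\le R_n(\eta)\qquad\text{for all priors and all } n. \tag{1.1}$$

For $m=2$ we have $\eta=\varepsilon$, which is Huber's theorem. For every $m$ and every $\varepsilon\le 1/2$, no smaller $\eta$ works for all models. The same $Q$ also serves for logarithmic loss.

**2) Submodular problems (Sects. 4 and 5).** Call a decision problem submodular if its optimal posterior gain is a submodular function of the likelihood vector. Examples are list decisions and rankings. One experiment gives the analogue of (1.1) for all these problems at once.

- Under contamination, a radius of order $\sqrt\varepsilon$ suffices for every model.
- If the likelihood ratios are bounded by $L$, the radius $(m-1)^2L\varepsilon/(1-\varepsilon)$ suffices. The constant $(m-1)^2$ is best possible, and for $m\ge3$ some dependence on $L$ is necessary.
- For measurement errors of size at most $\rho$ in a proper metric space, the radius $(2^m-2)\rho$ suffices for every model.

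**3) The converse (Sect. 6).** A finite decision problem is submodular exactly when passing from a Bayes decision to an adjacent one changes the loss at two parameter values only. For every other finite problem there is a model for which the required radius stays bounded away from zero as $\varepsilon$ or $\rho$ tends to zero. This identifies the restriction on loss functions for finite decision spaces.

These results have limits. Inequality (1.1) compares radii, and its outer terms need not be close. Already for $m=2$, robust sample sizes can be unstable in $\varepsilon$; see Vallinayagam, Pensia and Jog [14], who compare different binary contamination models by rescaling the radius. Our robust procedures for $n>1$ are built recursively, and we do not claim that they are Bayes rules for $Q^n$. Finally, we do not determine the best exponent in place of $\sqrt\varepsilon$, nor the best factor for measurement errors, which lies between $m-1$ and $2^m-2$.

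From [1, 2] we take standard loss functions, their smoothing by mixtures, and the idea of deducing existence from additivity. The lattice operation in Sect. 2 is that of tropical convexity [3]. The link between exchange conditions and submodularity is familiar from discrete convex analysis [10]. Whitmeyer and Zhao [15] study a related comparison of experiments by expected maxima, motivated by incentive problems.

## 2. Minorants and Submodular Value Functions

Let $\Theta=\{1,\dots,m\}$, $m\ge2$. Products and inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)$. We work with gains, that is, negative losses.

A *value function* is a continuous, convex, positively homogeneous function $f$ on $\mathbb R^m_+$. It is the support function of

$$A_f=\{a\in\mathbb R^m:\langle a,z\rangle\le f(z)\ \ \forall z\ge0\}.$$

A finite decision problem with gain vectors $a^t$ has $f(z)=\max_t\langle a^t,z\rangle$. Then $A_f$ consists of the vectors dominated by the gain of some randomized decision. Prior weights $\alpha\ge0$ replace $f$ by $f^\alpha(z)=f(\alpha z)$. Convergence of value functions means uniform convergence on the unit simplex.

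A *procedure* is a measurable map $y:X\to A_f$ with finitely many values. If the experiment $Q=(Q_\theta)$ has density vector $q$ with respect to $\mu$, its Bayes value is

$$V(Q,f)=\int f(q)\,d\mu=\sup_y\sum_\theta Q_\theta(y_\theta).$$

For a family $\mathcal P=(\mathcal P_\theta)$ of nonempty sets of probability measures, the robust value is

$$v(f)=\sup_y\sum_\theta\ \inf_{P'\in\mathcal P_\theta}P'(y_\theta).$$

We define $v_n(f)$ in the same way for $n$ observations. Here the infimum is over all laws under which each observation, given its predecessors, has conditional distribution in $\mathcal P_\theta$.

**Definition.** *An experiment $Q$ is a minorant of $\mathcal P$ for a class $\mathcal F$ if $V(Q,f)\le v(f)$ for all $f\in\mathcal F$.*

A minorant satisfies $V(Q,f)\le V(P',f)$ for every experiment $P'$ in $\mathcal P$. A minorant that itself lies in $\mathcal P$ is therefore simultaneously least favorable.

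The functional $v$ is monotone, positively homogeneous and superadditive. Adding a linear function to $f$ changes $V$ and $v$ by the same amount. Hence the functions $f$ with $V(Q,f)\le v(f)$ form a closed convex cone containing the linear functions. We use this repeatedly.

**Proposition 2.1.** *Let $\mathcal F$ be a closed convex cone of value functions that is stable under $f\mapsto f^\alpha$. If $Q$ is a minorant of $\mathcal P$ for $\mathcal F$, then*

$$V(Q^n,f)\le v_n(f)\qquad\text{for all } f\in\mathcal F \text{ and all } n.$$

*Moreover, every vector of expected gains attainable in $Q^n$ can be guaranteed under $\mathcal P$, up to an arbitrarily small error.*

*Proof.* Put $f_n(z)=V(Q^n,f^z)$ and $f_0=f$. As a mixture of functions $f^\alpha$, the function $f_n$ belongs to $\mathcal F$. By Fubini's theorem, $V(Q,f_n^\alpha)=f_{n+1}(\alpha)$.

Let $\Gamma_n$ be the set of vectors $a$ such that some procedure on $X^n$ has worst-case expected gain at least $a_\theta$ under each $\theta$. This set is convex, bounded above and closed downwards. We show by induction that $A_{f_n}\subset\overline{\Gamma_n}$, which gives both assertions. For $n=0$ we have $\Gamma_0=A_f$.

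Assume the inclusion for $n$, and fix $\alpha>0$ and $\gamma>0$. The minorant property for $f_n^\alpha$ gives a procedure $y:X\to A_{f_n}$ with

$$\sum_\theta\alpha_\theta\inf_{P'\in\mathcal P_\theta}P'(y_\theta)\ge f_{n+1}(\alpha)-\gamma.$$

After the first observation $x$, apply to the remaining $n$ observations a procedure that guarantees $y(x)-\gamma\mathbf 1$. Only finitely many such procedures are needed. This shows that the vector with components $\inf_{P'}P'(y_\theta)-\gamma$ lies in $\Gamma_{n+1}$.

Thus the support function of $\Gamma_{n+1}$ is at least $f_{n+1}$ at every $\alpha>0$. A point outside $\overline{\Gamma_{n+1}}$ can be strictly separated from it by some $\alpha\ge0$. Since the set is bounded above, we can take $\alpha>0$. Hence $A_{f_{n+1}}\subset\overline{\Gamma_{n+1}}$. □

If the minorant lies in larger neighborhoods $\mathcal P'$ with robust values $v_n'$, we obtain

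$$v_n'(f)\le V(Q^n,f)\le v_n(f). \tag{2.1}$$

These inequalities remain true if only independent, identically distributed observations are admitted. From now on we need consider only one observation.

Two cones satisfy the assumptions of Proposition 2.1.

**1) The classification cone $\mathcal C$** is the closed convex cone generated by the linear functions and the functions $\max_\theta\alpha_\theta z_\theta$, $\alpha\ge0$. It contains the value function of logarithmic loss. Indeed, for independent standard exponential variables $\xi_\theta$ and $s=\sum z_\theta$, the usual exponential race computation gives

$$E\Big[\max_\theta\frac{z_\theta}{\xi_\theta}-\sum_\theta\frac{z_\theta}{\xi_\theta}\Big]=\int_0^\infty\Big[1-e^{-ts}-\sum_\theta(1-e^{-tz_\theta})\Big]\frac{dt}{t^2}=\sum_\theta z_\theta\log\frac{z_\theta}{s}.$$

**2) The submodular cone $\mathcal S\supset\mathcal C$** consists of the value functions with

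$$f(z\vee z')+f(z\wedge z')\le f(z)+f(z').$$

Equivalently, the increments of $f$ in each variable are nonincreasing in every other variable [13].

We call $f$ *smooth* if it is continuously differentiable on the open orthant. Smooth functions are dense in $\mathcal S$: average $f^\xi$ over a random $\xi$ with a smooth density concentrated near $\mathbf 1$. For smooth $f$, the gradient $W=\nabla f$ is, up to sign, the standard loss function of [2]. It is constant on rays, takes values in $A_f$, and satisfies $\langle W(z),z\rangle=f(z)$.

For strictly positive vectors write

$$z\preceq_\theta z'\quad\text{if}\quad z_\theta/z_j\le z'_\theta/z'_j\ \text{ for all } j.$$

This says that $z'$ favors $\theta$ at least as much as $z$ does, against every competitor. For a finite nonempty set $T$ of such vectors put

$$u^\theta(T)=\bigwedge_{z\in T}z/z_\theta .$$

**Lemma 2.2.**

a) *If $f\in\mathcal S$ is smooth and $z\preceq_\theta z'$, then $W_\theta(z)\le W_\theta(z')$.*

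b) *Every $z\in T$ satisfies $z\preceq_\theta u^\theta(T)$.*

c) *If $z$ minimizes $z_j/z_\theta$ over $T$, then $z\preceq_j u^\theta(T)$.*

*Proof.* For a), normalize so that $z_\theta=z'_\theta=1$. Then $z'\le z$, and $W_\theta$ is nonincreasing in the other variables. For b) and c), observe that $u^\theta(T)\le z/z_\theta$. Equality holds in coordinate $\theta$, and in case c) also in coordinate $j$. □

## 3. Pairwise Clipping and the Classification Problem

The $\varepsilon$-contamination neighborhood of $P_\theta$ consists of all measures $(1-\varepsilon)P_\theta+\varepsilon H$, where $H$ is a probability measure. We assume $0<\varepsilon<1$ and write $\bar\varepsilon=\varepsilon/(1-\varepsilon)$. The total variation neighborhood of radius $\tau$ is defined by $\sup_A|P'(A)-P_\theta(A)|\le\tau$. For $\delta>0$ put

$$B=1+(m-1)\delta,\qquad\eta=1-1/B.$$

**Theorem 3.1.** *Let $P$ be an experiment on any measurable space, and let $\delta>0$. There is an experiment $Q$ in the $\eta$-contamination neighborhoods of $P$ that is a minorant for $\mathcal C$*

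a) *of the $\varepsilon$-contamination neighborhoods, if $\bar\varepsilon\le\delta$;*

b) *of the total variation neighborhoods of radius $\tau$, if $2\tau\le\delta$.*

*For $f(z)=\max_\theta\alpha_\theta z_\theta$ and $|\alpha|=\max_\theta\alpha_\theta$, it also satisfies*

$$V(Q,f)\le\max\{|\alpha|,\ V(P,f)/(1+\delta)\}. \tag{3.1}$$

Taking $\delta=\bar\varepsilon$ and applying (2.1) gives (1.1).

The construction gives each hypothesis $\theta$ a separate budget $\delta$ against each competitor $j$. That budget is spent where $\theta$ is least likely relative to $j$. Each expenditure changes the ratios relevant to the others, so they have to be chosen together.

Let $\mu=\frac1m\sum P_\theta$ and $p_\theta=dP_\theta/d\mu$, so that $\sum p_\theta=m$.

**Lemma 3.2.** *Let $X$ be finite and $\mu$ strictly positive. There are functions $h_{\theta j}\ge0$, $\theta\ne j$, with $\int h_{\theta j}\,d\mu=\delta$, such that the functions*

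$$r_\theta=p_\theta+\sum_{j\ne\theta}h_{\theta j}$$

*are strictly positive and have the following properties:*

1) *$h_{\theta j}$ vanishes outside the set where $r_\theta/r_j$ attains its minimum $c_{\theta j}$;*

2) *$\delta/B\le c_{\theta j}\le1$;*

3) *$\max_\theta r_\theta\le\max\{B,\max_\theta p_\theta\}$ at every point.*

*Proof.* Fix $\gamma>0$. The systems $h=(h_{\theta j})$ of nonnegative functions with integrals $\delta$ form a compact convex set. Associate with $h$ all systems $h'$ in which each $h'_{\theta j}$ is concentrated on the minimizers of $r_\theta/(r_j+\gamma)$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point.

At the fixed point, let $c_{\theta j}$ denote the minimum of $r_\theta/(r_j+\gamma)$. Integration gives $c_{\theta j}\le B/(B+\gamma)$. Suppose that $r_\theta(x)$ is a largest coordinate of $r(x)$ and exceeds $B$. Then $r_\theta(x)/(r_j(x)+\gamma)>B/(B+\gamma)$ for all $j$. Hence all $h_{\theta j}(x)$ vanish, and $r_\theta(x)=p_\theta(x)$. This proves 3).

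Let $\gamma\to0$ along a sequence for which $h$ and $c$ converge. In the limit 3) persists, $c_{\theta j}\le1$, and $r_\theta\ge c_{\theta j}r_j$ with equality on $E=\{h_{\theta j}>0\}$. Therefore

$$\delta\le\int_E r_\theta\,d\mu=c_{\theta j}\int_E r_j\,d\mu\le c_{\theta j}B.$$

At each point some coordinate of $r$ is positive, so all are. This gives 1) and 2). □

We put $Q_\theta=r_\theta\mu/B$ and call $Q$ the *clipped experiment*. Since $r_\theta\ge p_\theta$, it lies in the $\eta$-contamination neighborhoods. We set $c_{\theta\theta}=1$.

*Remark.* If the $Q_\theta$ are distinct, then

$$r_\theta=\max_j c_{\theta j}p_j,$$

which for $m=2$ is Huber's formula. The inequality $\ge$ is clear. Conversely, distinctness gives $c_{\theta j}<1$ for $j\neq\theta$. So $r_\theta(x)>p_\theta(x)$ implies $r_\theta(x)=c_{\theta j}r_j(x)$ for some strictly larger coordinate $r_j(x)$. Repeat this until a coordinate with $r_k(x)=p_k(x)$ is reached, and use $c_{\theta j}c_{jk}\le c_{\theta k}$.

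*Proof of Theorem 3.1.* First let $X$ be finite. It suffices to consider $f(z)=\max\alpha_\theta z_\theta$ for a dense set of $\alpha>0$. We may thus assume that $\alpha_\theta r_\theta(x)$ has a unique maximizer $d(x)$ at each $x$. Let $N$ be the number of values taken by $d$, and write $V=V(Q,f)$. Then $V\ge|\alpha|$, and

$$BV=\sum_\theta\alpha_\theta P_\theta(d=\theta)+\sum_j\ \sum_{\theta\ne j}\alpha_\theta\int_{\{d=\theta\}}h_{\theta j}\,d\mu .$$

Fix $j$, and suppose that the term with index $\theta$ in the inner sum is nonzero. Then some $x$ has $d(x)=\theta$ and $r_\theta(x)/r_j(x)=c_{\theta j}$. Consequently

$$\alpha_\theta c_{\theta j}>\alpha_k\,r_k(x)/r_j(x)\ge\alpha_kc_{kj}\qquad\text{for all }k\ne\theta .$$

At most one $\theta$ can satisfy this, so the inner sum is at most $\delta|\alpha|$. Taking $k=j$ shows also that $\alpha_\theta r_\theta>\alpha_jr_j$ everywhere, so that $d$ never takes the value $j$. Thus at most $m-N$ inner sums are nonzero, and

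$$\sum_\theta\alpha_\theta P_\theta(d=\theta)\ge BV-(m-N)\delta|\alpha|\ge\big(1+(N-1)\delta\big)V. \tag{3.2}$$

If $N=1$, the rule $d$ is constant and earns $V=|\alpha|$ under all distributions. Let $N\ge2$. Then (3.2) gives (3.1). Under contamination, $d$ earns at least $(1-\varepsilon)(1+\delta)V\ge V$. Under total variation perturbations, it loses at most

$$N\tau|\alpha|\le2(N-1)\tau V\le(N-1)\delta V$$

from the left side of (3.2), and again earns at least $V$.

For general $X$, choose increasing finite algebras $\mathcal G_k$ that generate $\sigma(p)$, merging null atoms with other atoms. Apply Lemma 3.2 to the restriction of $P$ to $\mathcal G_k$. This gives step functions $r^k\ge E_\mu[p\mid\mathcal G_k]$, bounded by $\max\{B,m\}$, and experiments $Q^{(k)}=r^k\mu/B$ on $X$.

A subsequence of $r^k$ converges weakly in $L^2(\mu)$ to some $r$. By martingale convergence, $r\ge p$. We define the clipped experiment as $Q=r\mu/B$. Testing against a fixed procedure shows that

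$$V(Q,f)\le\liminf V(Q^{(k)},f) \tag{3.3}$$

along this subsequence, for every value function $f$. A procedure on the atoms of $\mathcal G_k$ is a procedure on $X$ with at least the same guarantee. So the finite case gives $V(Q^{(k)},f)\le v(f)$, and a) and b) follow. Restriction to $\mathcal G_k$ cannot increase $V(P,f)$, so (3.1) follows too. □

**Proposition 3.3.** *Let the $P_\theta$ be mutually singular, and let $\varepsilon\le1/2$. If a minorant for $\mathcal C$ of the $\varepsilon$-contamination neighborhoods lies in the $\eta'$-contamination neighborhoods, then*

$$\eta'\ge\frac{(m-1)\varepsilon}{1+(m-2)\varepsilon}.$$

*Proof.* For $\theta\ne j$ take $P'_\theta=(1-\varepsilon)P_\theta+\varepsilon P_j$ and $P'_j=(1-\varepsilon)P_j+\varepsilon P_\theta$. Then $P'_\theta\ge\bar\varepsilon P'_j$, so $V(P',f)=1$ for $f(z)=\max\{z_\theta,\bar\varepsilon z_j\}$. A minorant has $V(Q,f)\le1$, which forces $Q_\theta\ge\bar\varepsilon Q_j$. By singularity,

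$$Q_\theta\ge(1-\eta')\Big(P_\theta+\bar\varepsilon\sum_{j\ne\theta}P_j\Big).$$

Comparing total masses gives the assertion. □

It matters that all hypotheses have the same radius. Suppose $\mathcal P_1=\{P_1\}$, $\mathcal P_3=\{P_3\}$ with $P_1\ne P_3$, and $\mathcal P_2$ contains both measures. Then every minorant for $\mathcal C$ has $Q_1=Q_2=Q_3$. So there is no corresponding theorem for arbitrary capacities in which each set is enlarged in proportion to its own size.

## 4. Submodular Problems Under Contamination

With a larger budget, the clipped experiment serves for the whole cone $\mathcal S$. Let $L\le\infty$ be such that $P_j\le LP_\theta$ for all $j$ and $\theta$, where $L=\infty$ imposes no condition.

**Theorem 4.1.** *Suppose that*

$$1>\eta\ge\min\big\{(m-1)^{3/2}\sqrt{\bar\varepsilon},\ (m-1)^2L\bar\varepsilon\big\}.$$

*Then the clipped experiment with contamination $\eta$ is a minorant for $\mathcal S$ of the $\varepsilon$-contamination neighborhoods.*

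*Proof.* The bound $L$ survives restriction to a subalgebra, so by (3.3) we may take $X$ finite. Let $c=\min c_{\theta j}$, and note that $\delta/B=\eta/(m-1)$. Lemma 3.2 gives $c\ge\delta/B$. Since $\max p_\theta\ge1$, it also gives $r_j\le B\max_kp_k\le BLr_\theta$, so $c\ge1/(BL)$. Either alternative in the hypothesis therefore implies

$$\delta c\ge(m-1)\bar\varepsilon. \tag{4.1}$$

Let $f\in\mathcal S$ be smooth. After subtracting a linear function we may assume $W(\mathbf 1)=0$. Then $f\ge0$, and

$$\sum_\theta W_\theta(z)\le f(\mathbf 1)=0\qquad\text{for all }z>0.$$

We use the procedure $y(x)=W(r(x))$. Put

$$u^j=u^j(r(X))=(c_{kj})_k,\qquad M_j=W_j(u^j),\qquad M=\sum_jM_j.$$

Since $\mathbf 1\preceq_ju^j$, Lemma 2.2 gives $M_j\ge0$. It also gives $y_j\le M_j$ everywhere.

If $h_{\theta j}(x)>0$, then $r(x)\preceq_\theta u^j$ by Lemma 2.2 c). Hence

$$\sum_{\theta\ne j}\int y_\theta h_{\theta j}\,d\mu\le\delta\sum_{\theta\ne j}W_\theta(u^j)\le-\delta M_j.$$

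Since $\int\langle y,r\rangle\,d\mu=BV(Q,f)$, summing over $j$ gives

$$\sum_\theta P_\theta(y_\theta)\ge BV(Q,f)+\delta M.$$

On the other hand, $\langle y,r\rangle=f(r)\ge0$ implies $y_\theta\ge-c^{-1}\sum_{j\ne\theta}M_j$. Therefore $\sum_\theta\min y_\theta\ge-(m-1)M/c$. The guaranteed gain of $y$ is thus at least

$$(1-\varepsilon)\Big[BV(Q,f)+\Big(\delta-\frac{(m-1)\bar\varepsilon}{c}\Big)M\Big].$$

By (4.1), the coefficient of $M$ is nonnegative and $(1-\varepsilon)B\ge1$. So the guaranteed gain is at least $V(Q,f)$. □

The difference between Theorems 3.1 and 4.1 already shows in the *exclusion problem*. Here one names a single hypothesis and incurs a unit loss if it is the true one. Its value function $f(z)=-\min_\theta z_\theta$ belongs to $\mathcal S$.

**Proposition 4.2.** *Consider the exclusion problem with all priors, and let $C>0$. In each of the following cases there is an experiment on a finite set such that, for all small $\varepsilon$, no minorant of the $\varepsilon$-contamination neighborhoods lies in the $C\varepsilon$-contamination neighborhoods:*

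a) *$C<(m-1)^2$, and the likelihood ratios are bounded by a prescribed $L>1$;*

b) *$m\ge3$, $C$ is arbitrary, and no bound on the likelihood ratios is prescribed.*

*Proof.* Let $X$ be finite and the $P_\theta$ strictly positive. Take finitely many weight vectors $\alpha^s$ such that $\alpha^s_\theta P_\theta(x)$ always has a unique minimizer $d_s(x)$. Write $\operatorname{av}$ for the average over $s$, and put

$$R=\operatorname{av}\sum_x\min_\theta\alpha^s_\theta P_\theta(x),\qquad D'=\operatorname{av}\sum_{\theta\in d_s(X)}\alpha^s_\theta,$$

$$D=\sum_\theta\max_x\ \operatorname{av}\big(\alpha^s_\theta1_{\{d_s(x)=\theta\}}\big).$$

For given $s$, contaminate each $\theta\in d_s(X)$ at a point where $d_s=\theta$. For small $\varepsilon$ the minimizers do not change, so the resulting Bayes risks have average $(1-\varepsilon)R+\varepsilon D'$. In any one $\eta$-contaminated experiment, the rules $d_s$ have average risk at most $(1-\eta)R+\eta D$. A minorant therefore requires

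$$\eta(D-R)\ge\varepsilon(D'-R). \tag{4.2}$$

*ad a):* Let $e^j$ be the unit vectors. For each $j$, let $\iota(j,1),\iota(j,2),\dots$ run cyclically through $\Theta\setminus\{j\}$. Our indices $s$ are the $mN$ vectors

$$s^{j,k}=3k\,e^j+k^{-1}e^{\iota(j,k)},\qquad j\in\Theta,\quad 1\le k\le N.$$

For $(i,l)\ne(j,k)$, the vector $s^{i,l}-s^{j,k}$ has a unique largest coordinate. This coordinate is $\iota(j,l)$ if $i=j$ and $l<k$, and it is $i$ in all other cases.

Let $X$ consist of all points $s-\gamma e^\theta$, with $\gamma>0$ so small that these comparisons are unaffected. Put

$$P_\theta(x)=e^{tx_\theta}/Z_\theta,\qquad\alpha^s_\theta=Z_\theta e^{-ts_\theta}/|X|,$$

where $t>0$ and $Z_\theta$ is the normalizing constant. Then $d_s(x)$ is the largest coordinate of $s-x$. In particular, each $d_s$ takes all $m$ values. For fixed $x$ and $\theta$, the description above shows that at most $N+N/(m-1)+2$ indices $s$ have $d_s(x)=\theta$.

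As $t\to0$, all likelihood ratios and all weights tend to $1$. Thus

$$R\to1,\qquad D'\to m,\qquad\limsup D\le\frac m{m-1}+\frac2N.$$

For large $N$ and small $t$, (4.2) excludes $\eta=C\varepsilon$.

*ad b):* Let $X=\{0,\dots,N\}$. Fix strictly positive $P_2,\dots,P_m$ with $P_2$ strictly increasing and $P_3$ strictly decreasing. Put $P_1(k)=\gamma$ for $k\ge1$. For $s=1,\dots,N$ take

$$\alpha_2^s=\lambda\gamma/P_2(s),\qquad\alpha_3^s=\lambda\gamma/P_3(s),$$

and let all other weights be $1$. Choose $\lambda>1$ close to $1$ and $\gamma$ small. Then $d_s(x)$ equals $2$, $1$ or $3$ according as $x<s$, $x=s$ or $x>s$. Hence $D'\ge1$, $D=1/N+O(\gamma)$ and $R=O(\gamma)$. For $N>C$ and small $\gamma$, (4.2) again excludes $\eta=C\varepsilon$. □

## 5. The Measurement Error Model

Let $(X,d)$ be a proper metric space, that is, one whose closed balls are compact. Let $\mathcal W(P_\theta,\rho)$ be the set of laws obtained by moving a $P_\theta$-distributed point, possibly at random, by a distance of at most $\rho$. This is the $\infty$-Wasserstein ball. It is convex. It is also weakly compact, since the corresponding couplings form a tight, closed set.

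In this model a constant factor suffices for all of $\mathcal S$, with no condition on the likelihood ratios.

**Theorem 5.1.** *For every experiment $P$ on a proper metric space and every $\rho>0$, the neighborhoods $\mathcal W(P_\theta,\rho)$ have a minorant $Q$ for $\mathcal S$ with*

$$Q_\theta\in\mathcal W\big(P_\theta,(2^m-2)\rho\big)\qquad\text{for all }\theta.$$

The difficulty is that different decision problems suffer most from different displacements. The next lemma modifies a field of likelihood vectors so that, for each $\theta$, a single vector bounds the damage in all submodular problems.

**Lemma 5.2.** *Let $z:X\to(0,\infty)^m$ be a Borel map with finitely many values, and let $\sigma>0$. There are maps $z^*,\zeta^1,\dots,\zeta^m$ of the same kind such that, for all $x$ and $\theta$:*

1) *$\zeta^\theta(x)\preceq_\theta z^*(x')$ whenever $d(x,x')<\sigma$;*

2) *$z(x'')\preceq_\theta\zeta^\theta(x)$ for some $x''$ with $d(x,x'')\le(2^m-2)\sigma$.*

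*Proof.* We treat the hypotheses one after another, halving the radius each time. Put $z^0=z$ and

$$z^k(x)=u^k\big(\{z^{k-1}(x'):d(x,x')<2^{m-k}\sigma\}\big),\qquad k=1,\dots,m.$$

Each $z^k$ has finitely many values. It is Borel because the points whose open ball meets a given set form an open set. Define $z^*=z^m$ and $\zeta^\theta=z^{\theta-1}$.

By Lemma 2.2 c), for all $k$, $\theta$ and $x$ there is a point $\tilde x$ with

$$d(x,\tilde x)<2^{m-k}\sigma,\qquad z^{k-1}(\tilde x)\preceq_\theta z^k(x). \tag{5.1}$$

Applying (5.1) for $k=\theta-1,\dots,1$ proves 2), since $\sum_{k=1}^{m-1}2^{m-k}=2^m-2$.

For 1), start at $x'$ and apply (5.1) for $k=m,\dots,\theta+1$. We reach a point $\tilde x$ with

$$z^\theta(\tilde x)\preceq_\theta z^*(x'),\qquad d(x',\tilde x)\le(2^{m-\theta}-1)\sigma.$$

Then $d(x,\tilde x)<2^{m-\theta}\sigma$, and Lemma 2.2 b) gives $z^{\theta-1}(x)\preceq_\theta z^\theta(\tilde x)$. □

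We also need the minimax theorem in the following form [4]. Let $K$ be compact and convex, and let $Y$ be convex. If a real function $\varphi$ on $K\times Y$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_K\sup_Y\varphi=\sup_Y\min_K\varphi$.

*Proof of Theorem 5.1.* Fix $\sigma>\rho$, and put $R=(2^m-2)\sigma$ and $K_R=\prod_\theta\mathcal W(P_\theta,R)$.

For a value function $f$, let $Y_f$ be the convex set of maps $\sum_k\phi_ka^k$, where $a^k\in A_f$ and $(\phi_k)$ is a finite continuous partition of unity. Indicators of a Borel partition can be approximated by such $\phi_k$ in $L^1(\sum Q_\theta)$. Therefore

$$V(Q,f)=\sup_{y\in Y_f}\sum_\theta Q_\theta(y_\theta).$$

In particular, $V(\cdot,f)$ is convex and lower semicontinuous.

The main step is an enlarged version of Buja's additivity condition: for smooth $f_1,\dots,f_N\in\mathcal S$ with sum $f$,

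$$\min_{Q\in K_R}V(Q,f)\le\sum_iv(f_i). \tag{5.2}$$

To prove it, let $W=\nabla f$, $y\in Y_f$ and $\gamma>0$. For $a\in A_f$, the function

$$f(z)-\langle a,z\rangle+\gamma\sum_\theta(z_\theta-\log z_\theta)$$

attains its minimum on the open orthant, and there $W(z)\ge a-\gamma\mathbf 1$. Divide the bounded range of $y$ into finitely many Borel sets of diameter at most $\gamma$, and apply this to one point $a$ of each. We obtain a Borel map $z$ with finitely many values such that

$$W(z(x))\ge y(x)-2\gamma\mathbf 1.$$

Apply Lemma 5.2 to $z$, and use the procedure $\nabla f_i(z^*)$ in problem $f_i$. By property 1) and Lemma 2.2 a),

$$v(f_i)\ge\sum_\theta P_\theta\big(\partial_\theta f_i(\zeta^\theta)\big).$$

The maps $\zeta^\theta$ do not depend on $i$. Summing over $i$ and using property 2), we get

$$\sum_iv(f_i)\ge\sum_\theta P_\theta\big(W_\theta(\zeta^\theta)\big)\ge\sum_\theta\int\min_{d(x,x'')\le R}y_\theta(x'')\,P_\theta(dx)-2m\gamma .$$

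The balls are compact and $y_\theta$ is continuous, so a minimizing $x''$ can be chosen measurably. The last sum therefore equals $\min_{Q\in K_R}\sum_\theta Q_\theta(y_\theta)$. Let $\gamma\to0$, take the supremum over $y$, and apply the minimax theorem. This proves (5.2).

Now apply the minimax theorem to

$$\varphi(Q,\lambda)=\sum_i\lambda_i\big(V(Q,f_i)-v(f_i)\big),$$

where $\lambda$ runs through the finitely supported probability distributions on the smooth members of $\mathcal S$. By (5.2) for the functions $\lambda_if_i$, we have $\min_Q\varphi(Q,\lambda)\le0$ for each $\lambda$. Hence one $Q\in K_R$ is a minorant for all smooth members of $\mathcal S$, and so for $\mathcal S$.

The minorants in $K_R$ thus form a nonempty compact set. These sets decrease as $\sigma\downarrow\rho$, and any point of their intersection has the required properties. □

The factor cannot be smaller than $m-1$, even for $\mathcal C$ on the real line. Let $P_\theta$ be the point mass at $2\rho\theta$. Consecutive neighborhoods intersect, so a minorant has $Q_1=\dots=Q_m$. This requires a radius of at least $(m-1)\rho$.

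The two constructions can be combined.

**Corollary 5.3.** *On a proper metric space, the Prokhorov neighborhoods of radius $\varepsilon$ of any experiment have a minorant for $\mathcal C$ in the Prokhorov neighborhoods of radius $(2^m-2)\varepsilon$.*

*Proof.* By Strassen's theorem [12], two laws have Prokhorov distance at most $\varepsilon$ exactly when they have a coupling under which the distance exceeds $\varepsilon$ with probability at most $\varepsilon$. Equivalently, one arises from the other by a displacement of at most $\varepsilon$ followed by a total variation change of at most $\varepsilon$.

Take $Q'$ from Theorem 5.1 with $\rho=\varepsilon$. Let $Q$ be the clipped experiment of $Q'$ with $\delta=m\varepsilon$. Since $m(m-1)\le2^m-2$, it lies in the stated neighborhoods.

Let $f(z)=\max\alpha_\theta z_\theta$. Passing to positive parts, we may assume that procedures satisfy $0\le y_\theta\le\alpha_\theta$. The total variation change then costs at most $m\varepsilon|\alpha|$. So the robust value is at least $\max\{|\alpha|,\,V(Q',f)-\delta|\alpha|\}$, which is at least $V(Q,f)$ by (3.1). □

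## 6. The Exchange Property

We now show that, among finite decision problems, submodularity is necessary.

Let $f(z)=\max_t\langle a^t,z\rangle$ with finitely many $t$. A point $z^0>0$ is a *wall point* if, in a neighborhood of $z^0$,

$$f(z)=\langle a,z\rangle+\langle u,z\rangle^+,\qquad u\ne0,\quad\langle u,z^0\rangle=0. \tag{6.1}$$

Here $a$ and $a+u$ are the gain vectors of two adjacent Bayes decisions.

**Definition.** *A finite decision problem has the exchange property if, at every wall point, $u$ has exactly two nonzero coordinates.*

**Theorem 6.1.** *For a finite decision problem with value function $f$, the following statements are equivalent. All minorants are for the class $\{f^\alpha:\alpha>0\}$.*

1) *The problem has the exchange property.*

2) *$f$ is submodular.*

3) *There is a constant $C$ such that, for every experiment on a proper metric space and every $\rho>0$, the measurement error neighborhoods of radius $\rho$ have a minorant in those of radius $C\rho$.*

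4) *There is a constant $C$ such that, for every experiment and every $\varepsilon$ with $C\sqrt\varepsilon<1$, the $\varepsilon$-contamination neighborhoods have a minorant in the $C\sqrt\varepsilon$-contamination neighborhoods.*

5) *For at least one of these two kinds of neighborhoods the following holds. For every experiment on $[0,1]$ and every $\eta\in(0,1)$, there is an $\varepsilon>0$ such that the neighborhoods of radius $\varepsilon$ have a minorant in those of radius $\eta$.*

*Proof.* Theorems 5.1 and 4.1 show that 2) implies 3) and 4). Each of these implies 5).

1) ⇒ 2): In the open orthant, every point where $f$ is not differentiable is a wall point, apart from a finite union of sets of codimension at least two. Fix $\theta\ne j$. Almost every line parallel to the $j$-th axis avoids this union and crosses the walls transversally.

As $z_j$ increases through a crossing, the $j$-th coordinate of the gradient jumps upwards, by convexity. Exactly one other coordinate changes. It jumps downwards, because $\langle u,z^0\rangle=0$. Thus $\partial_\theta f$ is nonincreasing along almost every such line. Integrating in $z_\theta$ and using continuity, we see that the increments of $f$ in $z_\theta$ are nonincreasing in $z_j$.

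5) ⇒ 1): Suppose that (6.1) holds on an open set $U\ni z^0$, and that the support $S$ of $u$ has at least three elements. The space

$$\{b\in\mathbb R^S:\langle uz^0,b\rangle=0\}$$

has dimension at least two, so it contains a vector $b$ that is not constant on $S$. Extend $b$ by zero, and scale it so that $|b_\theta|<1/2$ and $z^0(\mathbf 1\pm b)\in U$.

Let $P^b_\theta$ have density $1+b_\theta$ on $[0,\frac12]$ and $1-b_\theta$ on $(\frac12,1]$. Two of the measures $P^b_\theta$, $\theta\in S$, differ. Choose $\eta>0$ so small that their neighborhoods of radius $\eta$ are disjoint. We show that, for every $\varepsilon>0$, every minorant $Q$ of the neighborhoods of radius $\varepsilon$ has all $Q_\theta$, $\theta\in S$, equal. This contradicts 5).

Let $\alpha$ be close to $z^0$ with $\langle u,\alpha\rangle=0$. Let $b'$ be the orthogonal projection of $b$ onto $(u\alpha)^\perp$. Then $b'\to b$ as $\alpha\to z^0$, and the densities and quantile functions of $P^{b'}$ converge uniformly to those of $P^b$. For $\alpha$ close enough to $z^0$, the experiment $P^{b'}$ therefore lies in the $\varepsilon$-neighborhoods of either kind. Moreover, the two points $\alpha(\mathbf 1\pm b')$ lie in $U\cap u^\perp$. Hence

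$$V(Q,f^\alpha)\le V(P^{b'},f^\alpha)=\langle a,\alpha\rangle.$$

By convexity, $f$ dominates the right side of (6.1) everywhere, so

$$V(Q,f^\alpha)\ge\langle a,\alpha\rangle+\int\langle u\alpha,q\rangle^+\,d\mu .$$

Thus $\langle u\alpha,q\rangle\le0$ almost everywhere. Its integral is $\langle u,\alpha\rangle=0$, and therefore

$$\sum_{\theta\in S}u_\theta\alpha_\theta Q_\theta=0 .$$

As $\alpha$ varies, the vectors $u\alpha$ fill a relatively open subset of $\{w\in\mathbb R^S:\sum w_\theta=0\}$, so they span this space. It follows that $Q_\theta=Q_j$ for all $\theta,j\in S$. □

We close with examples on both sides of the theorem.

Suppose that one ranks the hypotheses and gains $w_k$ if the true one is put in place $k$, where $w_1\ge\dots\ge w_m$. Crossing a wall interchanges two hypotheses, so the exchange property holds. This covers classification, lists of any fixed length, exclusion, and the expected number of guesses. By (2.1), the experiments of Theorems 4.1 and 5.1 handle all of these problems together, at every prior and every sample size.

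For $m\ge3$, the property fails for the loss $|\theta-t|$ and for testing one hypothesis against the union of the others. It also fails for classification with an option to abstain at a cost strictly between $0$ and $1/2$. For each of these problems there is a model in which arbitrarily small contamination forces every minorant to identify two distinct hypotheses.
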